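# Exact learning rates for coefficient regularization under an $L^u$ source condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with an $\ell^p$ penalty, $1\le p\le2$, on the coefficients of a kernel expansion centred at the sample. The usual assumption $f_\rho\in L_K^r(L^2)$ is replaced by a weaker one built on $L^u$, $1<u\le2$. Under an empirical covering number condition we determine the worst case learning rate, up to a constant for $p>1$ and up to $\sqrt{\log m}$ for $p=1$. The algorithm has the minimax exponent whenever $p\le u$, while the $\ell^2$ penalty can lose a power of the sample size $m$. The upper bound uses a stepping-stone function obtained by truncation, sampling and a ridge correction.

**Keywords:** Least squares regression; Coefficient regularization; Source condition; Minimax rate

## 1. Introduction

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times\mathbb R$, with marginal $\rho_X$. The regression function $f_\rho(x)=\mathbb E(y|x)$ minimizes $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and
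$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,$$
where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. We wish to estimate $f_\rho$ from an independent sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$. The empirical error is $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and let $K_x=K(x,\cdot)$. For $a\in\mathbb R^m$ put
$$f_a=\frac1m\sum_{i=1}^ma_iK_{x_i},\qquad \|a\|_{p,m}=\Big(\frac1m\sum_{i=1}^m|a_i|^p\Big)^{1/p}.$$
For $1\le p\le2$ and $\lambda>0$, the coefficient regularization algorithm is
$$f_{\mathbf z,\lambda}=f_{\hat a},\qquad \hat a\in\arg\min_{a\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_a)+\lambda\|a\|_{p,m}^p\big\}.\tag{1}$$
With $c_i=a_i/m$ the penalty is $m^{p-1}\sum_i|c_i|^p$, so (1) is the algorithm studied by Nie and Wang [17].

The analysis of such sample dependent schemes goes back to [26]. The case $p=1$ is treated in [27,19,20], the case $p=2$ in [23,18], and general $p$ in [5,13,17]. For Gaussian kernels of varying width, nearly optimal rates for all $p$ appear in [12].

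For general kernels, the sharp results we know of concern quadratic penalties and targets in $L_K^r(L^2_{\rho_X})$, where $L_K$ is the integral operator. If its eigenvalues decay like $j^{-2/s}$, the benchmark rate is $m^{-4r/(4r+s)}$. See [3,22,6] for kernel ridge regression, and [7,15] for (1) with $p=2$ and $1/2\le r\le2$.

These results give no statistical reason to take $p<2$. For splines and wavelets, however, nonquadratic methods are known to be better on targets whose derivatives are only in $L^u$ with $u<2$ [4,14]. We establish the corresponding theory for (1), with a general kernel and an arbitrary marginal. One cannot simply pass to a fixed Banach space, because representer theorems for $\ell^p$ coefficient norms generally fail [25]. The restriction to sampled centres turns out to produce regimes that are absent from the classical rates.

## 2. Main results

We assume that
$$|y|\le1\ \text{almost surely},\qquad K(x,x)\le1\ \text{on }X.\tag{2}$$
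Any other bounds reduce to these by a rescaling, which multiplies $\lambda$ by a constant. The projection is $\pi(f)=\max\{-1,\min\{f,1\}\}$.

For $g\in L^1_{\rho_X}$ let $L_Kg=\int g(x)K_x\,d\rho_X\in\mathcal H_K$. We write $\|g\|_u$ for the norm of $L^u_{\rho_X}$ and $X_\rho$ for the support of $\rho_X$.

**Definition 1.** Let $\mathcal N_2(\varepsilon)$ be the supremum, over all empirical measures $\nu$ of finite sequences in $X_\rho$, of the $\varepsilon$-covering number in $L^2_\nu$ of the unit ball of $\mathcal H_K$. The capacity condition with exponent $0<s<2$ is
$$\log\mathcal N_2(\varepsilon)\le c_s\varepsilon^{-s},\qquad\forall\varepsilon>0.\tag{3}$$

This is the condition of [17], required only on $X_\rho$.

**Definition 2.** Let $1<u\le2$, $0<r\le1$ and $R\ge1$. The $L^u$ source condition of order $r$ is
$$\inf_{g\in L^u_{\rho_X}}\big\{\|f_\rho-L_Kg\|_\rho+\gamma\|g\|_u\big\}\le R\gamma^r,\qquad\forall\gamma>0.\tag{4}$$

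Condition (4) becomes weaker as $u$ decreases. It holds with $r=1$ when $f_\rho\in L_K(L^u_{\rho_X})$. The hypothesis $f_\rho\in L_K^r(L^2_{\rho_X})$ of [17] implies (4) for every $u\le2$, with order $\min\{r,1\}$: truncate the eigenfunction expansion at the eigenvalue level $\gamma$.

Let $q$ and $v$ be the exponents conjugate to $p$ and $u$. Define
$$\omega=\min\Big\{1,\frac qv\Big\},\qquad\beta=r\Big(1+\frac2v\Big),\qquad\phi(x)=\frac{2r(1+x)}{2r(1+x)+s},$$
$$\zeta=\frac{2rs}{v(2r+s)},\qquad\eta_0=\frac{2r}{2r+s}+\zeta.$$
The learning exponent is
$$\boxed{\ \eta=\min\big\{\phi(\omega),\ \max\{\eta_0,\phi(2/v)\}\big\}.\ }\tag{5}$$
Let $\eta_*$ be its value for $\omega=1$, that is, for $p\le u$.

Put $\kappa_m=1$ if $p>1$ and $\kappa_m=\sqrt{\log(em)}$ if $p=1$. For $0<\theta\le1$ put
$$\Lambda(\theta)=\begin{cases}\theta,&\beta>1,\\ \theta\log^2(e/\theta),&\beta=1,\\ \theta^\beta,&\beta<1.\end{cases}$$
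Positive constants $C,c$ depend only on $p,u,r,s,c_s,R$ and may change from line to line.

**Theorem 1.** *Assume (2), (3) and (4). Let $0<\delta<1$ and $\tau=\log(10/\delta)$.*

*(a) Take $\lambda=\kappa_mm^{-\alpha}$ with $\alpha=\frac{2p}s(1-\eta)+(1-\frac p2)\eta$. Then*
$$\mathbb E\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\kappa_mm^{-\eta},$$
*and with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\kappa_mm^{-\min\{\eta,\beta\}}\log\frac{10}\delta.\tag{6}$$

*(b) If $\tau\le m$, there is a choice of $\lambda$, depending only on $m,\delta,p,u,r,s$, such that with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\kappa_m\big(m^{-\phi(\omega)}+m^{-\eta_0}\tau^\zeta+\Lambda(\tau/m)\big).\tag{7}$$

For the lower bounds, let $\mathcal P$ be the class of triples $(X,K,\rho)$ satisfying (2)–(4). Here $c_s$ and $R$ are fixed and sufficiently large in terms of $u,r,s$. The first lower bound applies to every estimator.

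**Theorem 2.** *For every $m$ and $1\le\tau\le m$ there is a pair $(X,K)$ with the following property. For each estimator $\hat f$ there is a $\rho$ with $(X,K,\rho)\in\mathcal P$ such that, with probability at least $ce^{-\tau}$,*
$$\|\hat f-f_\rho\|_\rho^2\ge c\max\Big\{m^{-\phi(1)},\ \min\{m^{-\eta_0}\tau^\zeta,m^{-\phi(2/v)}\},\ \frac\tau m\Big\}.$$

The second applies to (1), even when $\lambda$ is chosen with knowledge of $\rho$ and of the sample.

**Theorem 3.** *Let $e(\mathbf z)=\inf_{\lambda>0}\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2$.*

*(a) If $p>u$, then for every $m$ some member of $\mathcal P$ satisfies $\mathbb P\{e(\mathbf z)\ge cm^{-\phi(\omega)}\}\ge c$.*

*(b) If $\beta<1$, then for every large $m$ some member of $\mathcal P$ satisfies $\mathbb P\{e(\mathbf z)\ge cm^{-\beta}\}\ge m^{-C}$.*

**Corollary 1.** *Over the class $\mathcal P$ the following statements hold.*

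1. *With the best choice of $\lambda$, the worst case expected error of (1) lies between $cm^{-\eta}$ and $C\kappa_mm^{-\eta}$.*
2. *The minimax expected error is of order $m^{-\eta_*}$. Algorithm (1) has this exponent if and only if*
$$p\le u\qquad\text{or}\qquad q(1-2r/v)\ge2r+s.$$
3. *The exponent of $m$ in (6) cannot be improved, whatever power of $\log(10/\delta)$ is allowed.*
4. *If $\beta>1$ and $p>1$, then (7) is sharp up to a constant for $10e^{-m}\le\delta\le c$. If also $p\le u$, no estimator does better.*

**Remark 1.** For $r\le1$, Theorem 1 of [17] gives the exponent
$$\min\Big\{r,\frac{2pr}{2pr+2sr+sp}\Big\}\le\min\{r,\phi(0)\},$$
with the factor $\log^3(10/\delta)$. For $r>1$ it gives the same exponent as for $r=1$. Since $\beta>r$ and $\eta\ge\phi(2/v)>\phi(0)$, the rate (6) is strictly faster for all parameter values, under a weaker hypothesis. It also lowers the power of the logarithm, a question raised in Remark 2 of [17].

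**Remark 2.** The case $u<2$ is our main concern. For $p=2$, (5) equals $\phi(2/v)=2\beta/(2\beta+s)$, the benchmark exponent for an $L^2$ source condition of order $\beta/2$. If $u<2$ and $2\beta+s>2$, then $\eta_0>\phi(2/v)$, and *every* $p<2$ has a strictly larger exponent. If $p\le u$ and $v\le4r+s$, then $\eta=4r/(4r+s)$, so passing from $L^2$ to $L^u$ costs nothing.

For example, take $K(x,x')=\min\{x,x'\}-xx'$ on $[0,1]$ with the uniform marginal. Then $s=1$ by [1], and $L_K$ inverts $-d^2/dx^2$ with zero boundary values. The target $|x-\frac12|^{5/4}-2^{-5/4}$ belongs to $L_K^r(L^2)$ only for $r<7/8$, so the benchmark gives exponents below $7/9$. It also belongs to $L_K(L^{5/4})$, and Theorem 1 gives the exponent $4/5$ for $p\le5/4$.

**Remark 3.** The results have the following limits.

- The factor $\sqrt{\log(em)}$ at $p=1$ is not claimed to be sharp.
- Smoothness beyond $r=1$ is not used. For $p=2$ and $r>1$, faster rates are given in [7].
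- The kernels in the lower bounds depend on $m$.
- The middle term of Theorem 2 uses the fact that (3) is imposed only on $X_\rho$. For algorithm (1) this makes no difference, since $X$ may be replaced by $X_\rho$ without changing its error.

## 3. Error decomposition

We parametrize $\lambda$ by a target accuracy $\epsilon\in[m^{-1/2},1]$:
$$t=(m\epsilon^2)^{-2/s},\qquad\lambda=\kappa_mt^p\epsilon^{2-p}.\tag{8}$$
For a function $f$, let $f|_{\mathbf x}=(f(x_i))_{i=1}^m$, and write $\|f\|_{p,m}$ for the norm of this vector.

Let $a^*\in\mathbb R^m$ depend only on $x_1,\dots,x_m$. The function $f_{a^*}$ serves as the stepping stone. Projection does not increase $\mathcal E_{\mathbf z}$, so the definition of $\hat a$ gives
$$\tfrac14\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le S_1+S_2+D(\lambda),\tag{9}$$
where
$$\begin{aligned}
S_1&=\sup_{a\in\mathbb R^m}\Big\{\tfrac14\|\pi(f_a)-f_\rho\|_\rho^2-\mathcal E_{\mathbf z}(\pi(f_a))+\mathcal E_{\mathbf z}(f_\rho)-\lambda\|a\|_{p,m}^p\Big\},\\
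S_2&=\mathcal E_{\mathbf z}(f_{a^*})-\mathcal E_{\mathbf z}(f_\rho)-2\|f_{a^*}-f_\rho\|_{2,m}^2,\\
D(\lambda)&=2\|f_{a^*}-f_\rho\|_{2,m}^2+\lambda\|a^*\|_{p,m}^p.
\end{aligned}$$
We call $S_1,S_2$ the sample errors and $D(\lambda)$ the regularization error. Put
$$J(a)=\|f_a-f_\rho\|_{2,m}+t\|a\|_{p,m}.$$
Since $J^p\epsilon^{2-p}\le J^2+\epsilon^2$, we have
$$D(\lambda)\le3\kappa_m\big(J(a^*)^2+\epsilon^2\big).\tag{10}$$

## 4. Regularization error

In [17] the stepping stone is $f_a$ with $a=g|_{\mathbf x}$, where $L_Kg$ approximates $f_\rho$. We keep this idea, but truncate $g$ first and then fit the remainder by ridge regression. We begin with the choice of $g$.

**Lemma 1.** *Let $0<\theta\le1$ and $\theta^{1/2+1/v}\le\gamma\le1$. There is a function $g$ with*
$$\|f_\rho-L_Kg\|_\rho\le C\gamma^r,\qquad\|g\|_u\le C\gamma^{r-1},\qquad\theta(1+\|L_Kg\|_K)^2\le C\Lambda(\theta).$$

**Proof.** For any $g\in L^u_{\rho_X}$ and $h=L_Kg$, Hölder's inequality and $\|h\|_\infty\le\|h\|_K$ give
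$$\|h\|_K^2=\int gh\,d\rho_X\le\|g\|_u\|h\|_\rho^{2/v}\|h\|_K^{1-2/v}.$$
Hence $\|h\|_K^{1+2/v}\le\|g\|_u\|h\|_\rho^{2/v}$.

Set $g_0=0$. For $i\ge1$ use (4) to choose $g_i$ with
$$\|f_\rho-L_Kg_i\|_\rho+2^{-i}\|g_i\|_u\le2R2^{-ir}.$$
This also holds for $i=0$. Applying the preceding inequality to $g_i-g_{i-1}$ yields
$$\|L_K(g_i-g_{i-1})\|_K\le C2^{i(1-\beta)/(1+2/v)}.$$
Take $g=g_j$, where $2^{-j-1}<\gamma\le2^{-j}$. The first two bounds are immediate. The third follows by summing over $i\le j$, because $2^{j/(1+2/v)}\le\theta^{-1/2}$. □

**Lemma 2.** *Let $\mathbb K=(K(x_i,x_j)/m)_{i,j}$, $h\in\mathcal H_K$ and $b=(\mathbb K+tI)^{-1}h|_{\mathbf x}$. Then*
$$\|h-f_b\|_{2,m}+t\|b\|_{p,m}\le\sqrt t\,\|h\|_K.$$

**Proof.** On the sample, $h-f_b=tb$. The sampling operator $S:\mathcal H_K\to(\mathbb R^m,\|\cdot\|_{2,m})$ satisfies $SS^*=\mathbb K$. Therefore
$$\|(\mathbb K+tI)^{-1}S\|\le\sup_{\mu\ge0}\frac{\sqrt\mu}{\mu+t}=\frac1{2\sqrt t}.$$
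The claim follows from $\|b\|_{p,m}\le\|b\|_{2,m}$. □

We need two concentration inequalities for independent copies $\xi_i$ of a random variable $\xi$. If $\xi$ takes values in a Hilbert space and $\|\xi\|\le H$, then with confidence $1-2e^{-\tau}$ (see [21]),
$$\Big\|\frac1m\sum_i\xi_i-\mathbb E\xi\Big\|\le\frac{2H\tau}m+\sqrt{\frac{2\tau\,\mathbb E\|\xi\|^2}m}.\tag{11}$$
If $0\le\xi\le H$, then $\mathbb Ee^{\xi/H}\le e^{2\mathbb E\xi/H}$. Hence, with confidence $1-e^{-\tau}$,
$$\frac1m\sum_i\xi_i\le2\mathbb E\xi+\frac{H\tau}m.\tag{12}$$

**Proposition 1.** *(a) Let $1\le\tau\le m$ and $\theta=\tau/m$. There is a choice of $a^*$ such that, with confidence $1-4e^{-\tau}$,*
$$J(a^*)^2\le C\big(t^{r(1+\omega)}+t^r\theta^{2r/v}+\Lambda(\theta)\big).$$
*(b) If $\beta<1$, there is a choice of $a^*$ with $\mathbb EJ(a^*)^2\le Ct^\beta$.*

**Proof.** (a) Put
$$w=\max\{t^{\omega v/2},\theta\},\qquad\gamma=\max\{\sqrt t\,w^{1/v},\ \theta^{1/2+1/v}\}.$$
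Take $g$ from Lemma 1, and let $B=C\gamma^{r-1}$ be its bound for $\|g\|_u$. Define
$$\bar g=g\,\mathbf 1_{\{|g|\le Bw^{-1/u}\}},\qquad h=L_Kg-f_{\bar g|_{\mathbf x}},\qquad a^*=\bar g|_{\mathbf x}+(\mathbb K+tI)^{-1}h|_{\mathbf x}.$$
Lemma 2 gives
$$J(a^*)\le\|f_\rho-L_Kg\|_{2,m}+t\|\bar g\|_{p,m}+\sqrt t\,\|h\|_K.\tag{13}$$

For the first term, $|f_\rho-L_Kg|\le1+\|L_Kg\|_K$. By (12) and Lemma 1,
$$\|f_\rho-L_Kg\|_{2,m}^2\le C(\gamma^{2r}+\Lambda(\theta)).$$

For the second term, $\mathbb E|\bar g|^p$ is at most $B^p$ if $p\le u$, and at most $B^pw^{1-p/u}$ if $p>u$. Since $\theta\le w$ and $1/p-1/u=1/v-1/q$, (12) gives
$$\|\bar g\|_{p,m}\le CB(1+w^{1/v-1/q}).$$

For the third term,
$$\|L_K(g-\bar g)\|_K\le\|g-\bar g\|_1\le Bw^{1/v},\qquad\mathbb E\bar g^2\le B^2w^{1-2/u}.$$
Applying (11) to $\bar g(x)K_x$ and using $\theta\le w$, we get $\|h\|_K\le5Bw^{1/v}$.

The three estimates hold together with confidence $1-4e^{-\tau}$. As $\omega v=\min\{q,v\}$ and $t\le1$, both $w^{1/v}$ and $w^{1/q}$ are at least $\sqrt t$. The last two terms of (13) are therefore at most $CB\sqrt t\,w^{1/v}\le C\gamma^r$. Finally,
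$$\gamma^{2r}=\max\{t^{r(1+\omega)},\ t^r\theta^{2r/v},\ \theta^\beta\},\qquad\theta^\beta\le\Lambda(\theta).$$

(b) Apply Lemma 1 with $\theta=t$ and $\gamma=t^{1/2+1/v}$. Take $a^*=(\mathbb K+tI)^{-1}(L_Kg)|_{\mathbf x}$. By Lemma 2,
$$\mathbb EJ(a^*)^2\le2\|f_\rho-L_Kg\|_\rho^2+2t\|L_Kg\|_K^2\le Ct^\beta.\qquad□$$

## 5. Sample error

Enclosing a coefficient ball in a ball of $\mathcal H_K$ uses (3) in only one variable of the kernel. We use it in both.

For a bounded subset $V$ of a Euclidean space, let $W(V)=\mathbb E\sup_{e\in V}\langle\Gamma,e\rangle$ be its Gaussian width, where $\Gamma$ is a standard Gaussian vector. We use the following standard facts [2,10], in which the $\sigma_i$ are independent symmetric signs.

- **Sudakov's inequality.** $V$ can be covered by $\exp(CW(V)^2/\varrho^2)$ balls of radius $\varrho$.
- **Gaussian comparison.** $W(UV)\le\|U\|W(V)$ for every linear map $U$.
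- **Contraction.** If each $\chi_i$ is $L$-Lipschitz, then $\mathbb E\sup_{e\in V}\sum_i\sigma_i\chi_i(e_i)\le2LW(V)$.
- **Concentration.** The variable $\sup_{e\in V}\sum_i\sigma_ie_i$ exceeds its mean by more than $\sqrt{8\tau}\sup_{e\in V}\|e\|$ with probability at most $e^{-\tau}$.

We also use the volume bound: a $k$-dimensional ellipsoid with semi-axes $\varrho d_j$, $d_j\ge1$, can be covered by $3^k\prod_jd_j$ balls of radius $\varrho$.

The next lemma is a regularized form of the optimal design argument of Kiefer and Wolfowitz [9]. See [8] for related bounds on kernel log-determinants.

**Lemma 3.** *Let $x_1,\dots,x_N\in X_\rho$, let $n\ge1$ be real, and put $\mu=n^{-2/s}$. On $E=\operatorname{span}\{K_{x_i}\}$ there is a self-adjoint operator $G\succeq I$ such that the vectors $\psi_i=G^{-1/2}K_{x_i}$ satisfy*
$$\log\det G\le Cn,\qquad\max_i\|\psi_i\|_K^2\le Cn\mu,\qquad\frac1N\sum_i\psi_i\otimes\psi_i\preceq\mu I.$$

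**Proof.** For a probability measure $\nu$ on these points, let $T_\nu=\int K_x\otimes K_x\,d\nu$, with decreasing eigenvalues $\mu_j(\nu)$. The image in $L^2_\nu$ of the unit ball of $\mathcal H_K$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j(\nu)}$. Covering it at half that radius requires at least $2^j$ balls. So (3) gives $\mu_j(\nu)\le Cj^{-2/s}$, first for rational weights and then for all $\nu$ by continuity.

Let $\nu_0$ be the empirical measure and $G_\nu=I+(T_{\nu_0}+T_\nu)/\mu$. Applying the eigenvalue bound to $(\nu_0+\nu)/2$, we obtain
$$\log\det G_\nu\le\sum_{j\ge1}\log\big(1+C(n/j)^{2/s}\big)\le n\int_0^\infty\log(1+Cx^{-2/s})\,dx\le Cn.$$
Choose $\nu$ to maximize $\log\det G_\nu$, and set $G=G_\nu$. The derivative in the direction $\delta_{x_i}-\nu$ is nonpositive, so
$$\|\psi_i\|_K^2\le\operatorname{tr}(G^{-1}T_\nu)\le\mu\operatorname{tr}(I-G^{-1})\le\mu\log\det G.$$
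The last assertion follows from $T_{\nu_0}\preceq\mu G$. □

For real $n\ge1$ define the radius
$$b_n=\kappa_m^{-1}n^{2/s}\sqrt{n/m}.$$

**Lemma 4.** *Given $x_1,\dots,x_{2m}\in X_\rho$, let*
$$\mathcal F_n=\Big\{\frac1m\sum_{j=1}^{2m}a_jK_{x_j}:\ \frac1m\sum_{j=1}^{2m}|a_j|^p\le b_n^p\Big\}.$$
*The set $\{(f(x_i))_{i=1}^{2m}:f\in\mathcal F_n\}$ is a union of at most $e^{Cn}$ pieces, each with Euclidean diameter at most $C\sqrt n$ and Gaussian width at most $Cn$.*

**Proof.** Apply Lemma 3 with $N=2m$. Put $V=G^{-1/2}\mathcal F_n$ and $\varrho=\sqrt{n/(m\mu)}$, and define $Ue=(\langle e,\psi_i\rangle_K)_{i=1}^{2m}$. The set in question is $UGV$, and $\|U\|\varrho\le\sqrt{2n}$. By Hölder's inequality,
$$W(V)\le b_n\,\mathbb E\Big(\frac1m\sum_{j=1}^{2m}|\langle\Gamma,\psi_j\rangle_K|^q\Big)^{1/q}\le Cb_n\kappa_m\sqrt{n\mu}=C\varrho\sqrt n.$$
For $p=1$ the expression inside the expectation is a maximum of $2m$ absolute values of Gaussian variables, which accounts for $\kappa_m$.

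Sudakov's inequality splits $V$ into at most $e^{Cn}$ subsets $V'$, each contained in a ball of radius $\varrho$. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues greater than $2$. Its rank $k$ is at most $Cn$. By the volume bound, each $G\Pi V'$ is covered by $3^k\det G\le e^{Cn}$ balls of radius $\varrho$ in the range of $\Pi$. Subdivide $V'$ accordingly.

For each resulting subset $V''$,
$$GV''\subset G\Pi V''+G(I-\Pi)V'',\qquad\|G(I-\Pi)\|\le2.$$
Thus $GV''$ has diameter at most $6\varrho$ and width at most $\varrho\sqrt k+2W(V)\le C\varrho\sqrt n$. Applying $U$ proves the lemma. □

We now symmetrize while keeping a negative quadratic term, as in the offset method of [11]. Allowing centres from both samples removes the difficulty that the hypothesis space depends on the data.

**Lemma 5.** *There is a constant $C_1$ such that, for each $n\ge1$, with confidence $1-2e^{-n}$, every $a$ with $\|a\|_{p,m}\le b_n$ satisfies*
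$$\tfrac14\|\pi(f_a)-f_\rho\|_\rho^2\le\mathcal E_{\mathbf z}(\pi(f_a))-\mathcal E_{\mathbf z}(f_\rho)+C_1n/m.$$

**Proof.** Put
$$d_f=(\pi(f)-f_\rho)^2,\qquad\xi_f=(\pi(f)-y)^2-(f_\rho-y)^2,\qquad\chi_f=\xi_f-d_f/4.$$
Then $\mathbb E\xi_f=\mathbb Ed_f=:\Delta_f$. Both $|\chi_f|$ and $|\xi_f-d_f/2|$ are at most $5\sqrt{d_f}$, and $\chi_f(x,y)$ is a $5$-Lipschitz function of $f(x)$.

Let $z_{m+1},\dots,z_{2m}$ be a second independent sample. For fixed $f$, Chebyshev's inequality shows that, with probability at least $1/2$,
$$\sum_{i=1}^m(\xi_f-d_f/2)(z_{m+i})\ge\tfrac12m\Delta_f-\sqrt{50m\Delta_f}\ge\tfrac14m\Delta_f-50.$$
Apply this, conditionally on $\mathbf z$, to a function violating the lemma. It follows that the probability of a violation is at most $2\mathbb P\{Y>C_1n-50\}$, where
$$\begin{aligned}Y&=\sup_{f\in\mathcal F_n}\sum_{i=1}^m\big[(\xi_f-d_f/2)(z_{m+i})-\xi_f(z_i)\big]\\&=\sup_{f\in\mathcal F_n}\Big\{\sum_{i=1}^m\big[\chi_f(z_{m+i})-\chi_f(z_i)\big]-\frac14\sum_{i=1}^{2m}d_f(x_i)\Big\}.\end{aligned}$$
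The class $\mathcal F_n$ and the last sum are invariant under exchanging $z_i$ and $z_{m+i}$. We may therefore multiply the $i$th bracket in the last line by $\sigma_i$ without changing the law of $Y$.

Condition on the double sample and consider one piece from Lemma 4. On this piece, let $d$ be the infimum of $(\sum_{i\le2m}d_f(x_i))^{1/2}$. The supremum of the same quantity is at most $d+C\sqrt n$. Let $Z$ be the supremum over the piece of
$$\sum_{i=1}^m\sigma_i\big[\chi_f(z_{m+i})-\chi_f(z_i)\big].$$
Contraction, applied to each half of the sample, gives $\mathbb E_\sigma Z\le Cn$. By concentration and a union bound, with probability at least $1-e^{-n}$ all pieces satisfy
$$Z\le Cn+C\sqrt n\,(d+C\sqrt n).$$
On this event $Z-d^2/4\le C'n$ for every piece, so the symmetrized version of $Y$ is at most $C'n$. Take $C_1=C'+50$. □

**Proposition 2.** *Under (8), for every $\tau>0$,*
$$\mathbb P\{S_1>C(\epsilon^2+\tau/m)\}\le4e^{-\tau},\qquad\mathbb P\{S_2>2\tau/m\}\le e^{-\tau}.$$
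*In particular, $\mathbb E(S_1+S_2)\le C\epsilon^2$.*

**Proof.** Put $n=m\epsilon^2$ and $n_j=2^j(n+\tau)$ for $j\ge0$. With confidence $1-4e^{-\tau}$, Lemma 5 holds for all $n_j$. Given $a$, let $j$ be the least index with $\|a\|_{p,m}\le b_{n_j}$. The expression defining $S_1$ is then at most
$$C_1n_j/m-\lambda\|a\|_{p,m}^p.$$
For $j=0$ this is at most $C_1(\epsilon^2+\tau/m)$. For $j\ge1$ put $k=n_{j-1}/n\ge1$. Since $\lambda b_n^p=\epsilon^2$ and $b_{kn}\ge k^{3/2}b_n$, the expression is at most $\epsilon^2(2C_1k-k^{3/2})\le C\epsilon^2$.

Next let $h_i=f_{a^*}(x_i)-f_\rho(x_i)$. Then
$$\frac m2S_2=\sum_ih_i\big(f_\rho(x_i)-y_i\big)-\frac12\sum_ih_i^2.$$
Hoeffding's lemma, applied conditionally on the inputs, gives $\mathbb Ee^{mS_2/2}\le1$. Markov's inequality gives the second bound. The bound in expectation follows by integration, since $1/m\le\epsilon^2$. □

## 6. Total error

For $t=(m\epsilon^2)^{-2/s}$ and $x\ge0$, direct calculation gives
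$$t^{r(1+x)}\le\epsilon^2\iff\epsilon^2\ge m^{-\phi(x)},\qquad t^r(\tau/m)^{2r/v}\le\epsilon^2\iff\epsilon^2\ge m^{-\eta_0}\tau^\zeta.\tag{14}$$
In both equivalences, equality corresponds to equality.

**Proof of Theorem 1.** For $\tau\le m$, combine (9), (10) and Propositions 1(a) and 2. With confidence $1-9e^{-\tau}\ge1-\delta$,
$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\kappa_m\Big(\epsilon^2+t^{r(1+\omega)}+t^r(\tau/m)^{2r/v}+\Lambda(\tau/m)\Big).\tag{15}$$
Part (b) follows from (14) on taking $\epsilon^2=\max\{m^{-\phi(\omega)},m^{-\eta_0}\tau^\zeta\}$, which lies in $[1/m,1]$.

For part (a) take $\epsilon^2=m^{-\eta}$, so that (8) is the stated $\lambda$. By (5) and (14),
$$t^{r(1+\omega)}\le\epsilon^2,\qquad t^r\min\{t,1/m\}^{2r/v}\le\epsilon^2.\tag{16}$$
Moreover $2r/v\le1$, and $\Lambda(\tau/m)\le C\tau m^{-\min\{\eta,\beta\}}$ because $\eta<1$. The error never exceeds $4$, so (6) is trivial when $\tau>m$.

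*Case 1: $t\ge1/m$.* By (16), $m^{-\beta}\le t^rm^{-2r/v}\le m^{-\eta}$. Hence (15) is at most $C\kappa_m\tau m^{-\eta}$. This proves (6), and integrating the tail proves the bound in expectation.

*Case 2: $t<1/m$.* Now $t^rm^{-2r/v}\le m^{-\beta}$, so (15) again gives (6). Since $\omega\ge2/v$, we have $\eta\ge\phi(2/v)$, and hence $t\ge m^{-2/(2\beta+s)}$. Thus $2\beta+s<2$, and Proposition 1(b) applies. Together with (9), (10) and Proposition 2, it bounds the expected error by $C\kappa_m(\epsilon^2+t^\beta)$. By (16), $t^\beta\le\epsilon^2$. □

## 7. Lower bounds

In all examples, $X$ is a compact subset of the unit ball of a Hilbert space and $K(x,x')=\langle x,x'\rangle$.

Let $n\in\mathbb N$ and $0<t\le n^{-2/s}$, and let $e_1,\dots,e_n,e_1',e_2',\dots$ be orthonormal. For $\sigma\in\{-1,1\}^n$ put $e_0'=n^{-1/2}\sum_j\sigma_je_j$ and
$$P_j=\sqrt{nt}\,e_j\quad(j\le n),\qquad Q_i=\tfrac12i^{-1/s}(e_{i-1}'-e_i')\quad(i\ge1).$$
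Only $Q_1$ depends on $\sigma$.

Each support below is contained in the union of one family $\{P_j\}$, one sequence with $\|Q_i\|\le i^{-1/s}$, the origin, and at most two further points. Such a set satisfies (3) with a constant depending only on $s$. Indeed, for any probability measure $\nu$ on it, the part of $T_\nu$ coming from the $P_j$ has $j$th eigenvalue at most $nt/j\le j^{-2/s}$ for $j\le n$, and has rank at most $n$. The part coming from the $Q_i$ has $j$th eigenvalue at most $\sup_{i\ge j}\|Q_i\|^2\le j^{-2/s}$. Hence $\mu_j(\nu)\le Cj^{-2/s}$. The volume bound, applied to the semi-axes $\sqrt{\mu_j(\nu)}$ that exceed $\varepsilon/2$, gives (3).

We also note that if $f=L_Kg$, then the infimum in (4), with $f$ in place of $f_\rho$, is at most
$$\min\{\|f\|_\rho,\gamma\|g\|_u\}\le\gamma^r\|f\|_\rho^{1-r}\|g\|_u^r.\tag{17}$$

The next lemma generates the target from points of very small probability.

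**Lemma 6.** *Let $0<w\le t$ and $A=\frac14(\sqrt t\,w^{1/v})^r$. Let $\rho_X$ give mass $w_i=2^{-i-1}w$ to $Q_i$ and mass $(1-w/2)/n$ to each $P_j$. There is a function $f_\sigma$ satisfying (4), with a constant depending only on $u,r,s$, such that*
$$f_\sigma(P_j)=A\sigma_j,\qquad|f_\sigma|\le1\text{ on }X_\rho,\qquad\|f_\sigma\|_\rho^2\le2A^2.$$
*If $\beta<1$, it vanishes at every $Q_i$.*

**Proof.** Put $H=A/\sqrt t$ and $\gamma_0=\sqrt t\,w^{1/v}$. Let $g_k(Q_i)=2Hi^{1+1/s}/w_i$ for $i\le k$, and let $g_k=0$ elsewhere. Then
$$L_Kg_k=H\langle\,\cdot\,,e_0'+\dots+e_{k-1}'-ke_k'\rangle,\qquad\|g_k\|_u\le CHk^{2+1/s}w_k^{-1/v}.$$
The function $L_Kg_k$ equals $A\sigma_j$ at $P_j$. It is bounded by $Hk$ at $Q_k$ and $Q_{k+1}$, and it vanishes at the other $Q_i$.

If $\beta\ge1$, then $H\le t^{(\beta-1)/2}\le1$, and we take $f_\sigma=L_Kg_1$. We have $\|f_\sigma\|_\rho^2\le A^2+H^2w\le2A^2$ and $\|g_1\|_u\le CA/\gamma_0$. So (17) gives (4).

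If $\beta<1$, let $f_\sigma$ equal $A\sigma_j$ at $P_j$ and zero elsewhere. Then
$$\|f_\sigma-L_Kg_k\|_\rho+\gamma\|g_k\|_u\le CHk^{2+1/s}\big(\sqrt{w_k}+\gamma w_k^{-1/v}\big).\tag{18}$$
Put $\gamma_k=w_k^{1/2+1/v}$ for $k\ge1$. We check (4) in three ranges.

- For $\gamma\ge\gamma_0$, use $g=0$ and $A\le\gamma^r$.
- For $\gamma_1<\gamma<\gamma_0$, take $k=1$. Then (18) is at most $C\gamma\gamma_0^{r-1}\le C\gamma^r$.
- For $\gamma_{k+1}<\gamma\le\gamma_k$ with $k\ge1$, the right side of (18) divided by $\gamma^r$ is at most
$$CHk^{2+1/s}w_k^{(1-\beta)/2}\le CHw^{(1-\beta)/2}\le C(w/t)^{(1-r)/2}\le C.\qquad□$$

**Proof of Theorem 2.** We treat the three terms separately, using the standard testing methods in [24]. For the first two, let $\epsilon^2$ be the term in question. It lies in $[1/m,1]$. Put $t=(m\epsilon^2)^{-2/s}$, $n=\lfloor m\epsilon^2\rfloor$ and $A=\epsilon/4$.

*The first term.* Here $\epsilon=t^r$. Let $\rho_X$ be uniform on the $P_j$, and let $y\in\{-1,1\}$ have mean $A\sigma_j$ at $P_j$. Since $L_K=tI$, (17) gives (4).

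If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is
$$\frac mnA\log\frac{1+A}{1-A}\le\frac{3mA^2}n\le\frac38.$$
By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\sigma$, the sign of $\hat f(P_j)$ therefore differs from $\sigma_j$ with probability at least $1/4$. Consequently, with probability at least $1/8$, at least $n/8$ signs are wrong. In that case
$$\frac1n\sum_j\big(\hat f(P_j)-A\sigma_j\big)^2\ge A^2/8.\tag{19}$$
The same probability bound then holds for some fixed $\sigma$.

*The second term.* Put $w=\min\{t,\tau/m\}$. By (14), $\epsilon=(\sqrt t\,w^{1/v})^r$. Use the marginals and functions of Lemma 6, with outputs as above at the $P_j$ and with $y=f_\sigma(Q_i)$ at $Q_i$. Let $X$ be the union of the supports over all $\sigma$.

For every $\sigma$, the sample misses all the $Q_i$ with probability $(1-w/2)^m\ge e^{-\tau}$. Conditionally on this event, it has the law considered in the first part. Hence, for some $\sigma$, (19) holds with probability at least $e^{-\tau}/8$. The $P_j$ carry at least half of the mass, which gives the bound.

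*The third term.* Let $X$ be one unit vector, and let $y\in\{-1,1\}$ have mean $\pm\frac14\sqrt{\tau/m}$. The divergence between the two sample laws is at most $\tau$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $e^{-\tau}/4$. Apply this to the sign of $\hat f$. □

To prove Theorem 3 we combine a noise component, which rules out small $\lambda$, with a signal component, which rules out large $\lambda$. The objective in (1) splits into separate problems over mutually orthogonal groups of points.

**Lemma 7.** *Let $\epsilon\in[m^{-1/2},1]$, $t=(m\epsilon^2)^{-2/s}$ and $n=\lfloor m\epsilon^2\rfloor$. Suppose that each $P_j$ has mass $1/(2n)$, that $y$ is a symmetric sign there, and that the rest of the support is orthogonal to the $P_j$. Let $N_j$ be the number of observations at $P_j$, and $\bar y_j$ their mean output. Call $j$ good if $N_j\ge m/(4n)$ and $|\bar y_j|\ge\epsilon/7$. Put $c_1=1/576$.*

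*(a) With probability at least $c_1$, at least $c_1n$ indices are good.*

*(b) If $\lambda\le c_1t^p\epsilon^{2-p}$, then $|\pi(f_{\mathbf z,\lambda})(P_j)|\ge\epsilon/14$ for every good $j$.*

**Proof.** Let $\bar N=m/(2n)\ge1/2$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\{\bar N/2\le N_j\le24\bar N\}\ge\tfrac1{12}-\tfrac1{24}.$$
Given $N_j\ge1$, Paley–Zygmund also gives $\bar y_j^2\ge1/(2N_j)$ with probability at least $1/12$. Since $n\ge m\epsilon^2/2$, each $j$ is good with probability at least $2c_1$. This implies (a).

For (b), compare $\hat a$ with the choice $a_i=m\bar y_j/(N_jnt)$ at the observations equal to $P_j$. This choice fits $\bar y_j$ exactly, so
$$\big(f_{\mathbf z,\lambda}(P_j)-\bar y_j\big)^2\le\lambda(4|\bar y_j|/t)^p\le\bar y_j^2/4.\qquad□$$

**Proof of Theorem 3.** Give mass $1/2$ to the noise component of Lemma 7. In an orthogonal subspace, give mass $1/2$ to the construction of Lemma 6 with $n=1$, $\sigma=1$, parameters $w\le t'$, and noiseless outputs. Denote the main point of this signal component by $P=\sqrt{t'}\,e$, where $\|e\|=1$. It has mass at least $1/4$, and
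$$f_\rho(P)=A=\tfrac14(\sqrt{t'}\,w^{1/v})^r.$$
Halving the masses changes the constant in (4) by at most a factor $2$. Let $a$ be $\hat a$ with the coefficients of the noise component set to zero.

(a) Take $\epsilon^2=m^{-\phi(\omega)}$, $t'=c't$ and $w=(t')^{q/2}$, where $c'\le1$ is a small constant. Since $\omega=q/v$, (14) gives $A=\frac14(c')^{r(1+\omega)/2}\epsilon$. We have
$$\mathbb E\|K_P\|_{q,m}^q\le(t')^q+w(t')^{q/2}=2(t')^q,\qquad\mathbb E\|f_\rho\|_{2,m}^2\le2A^2.$$
By Markov's inequality, with probability at least $c_1/2$ the event of Lemma 7(a) occurs together with
$$\|K_P\|_{q,m}\le Ct',\qquad\|f_\rho\|_{2,m}^2\le CA^2.$$
Here $C$ does not depend on $c'$. We work on this event.

If $\lambda\le c_1t^p\epsilon^{2-p}$, Lemma 7 gives an error of at least $c\epsilon^2$. Otherwise, comparison with zero coefficients on the signal component gives $\lambda\|a\|_{p,m}^p\le CA^2$. Since $A\le\epsilon$, this yields $\|a\|_{p,m}\le CA/t$. Therefore
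$$|f_{\mathbf z,\lambda}(P)|\le\|a\|_{p,m}\|K_P\|_{q,m}\le Cc'A\le A/2$$
for small $c'$. The error is then at least $A^2/16\ge c\epsilon^2$.

(b) We add a rare point of high leverage, a mechanism known to harm truncated least squares [16]. Take $\epsilon=1$ and $t'=w=1/(36m)$, so that $A^2=cm^{-\beta}$. Let $e''$ be a new orthogonal unit vector, and put
$$\vartheta=m^{-1/s},\qquad Q'=\tfrac12(e+\vartheta e'').$$
Give the observation $(Q',0)$ mass $w'=m^{-C_2}$, with $C_2$ large, and multiply all other masses by $1-w'$.

We first check (4). Every approximant $L_Kg_k$ in Lemma 6 equals $H/2$ at $Q'$, where $H=A/\sqrt{t'}$. As $w'\le t'$, the proof of that lemma shows that $f_\rho+\frac H2\mathbf 1_{Q'}$ satisfies (4). On the support,
$$\mathbf 1_{Q'}=2\vartheta^{-2}\big(2K_{Q'}-K_P/\sqrt{t'}\big).$$
For large $C_2$, this is $L_Kg$ with $\|g\|_u\le C\vartheta^{-2}(w')^{-1/v}$. By (17), $H\mathbf 1_{Q'}$ satisfies (4) with constant
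$$CH\vartheta^{-2r}(w')^{(1-\beta)/2},$$
which is bounded when $C_2$ is large. The infimum in (4) is subadditive in the target, so $f_\rho$ satisfies (4).

With probability $w'(1-w')^{m-1}\ge cw'$, the first input is $Q'$ and no other input is. Replacing one observation destroys at most one good index. Hence, with probability at least $cw'$, the point $Q'$ is sampled and at least $c_1m-1$ indices are good.

On this event, Lemma 7(b) gives an error of at least $c$ when $\lambda\le c_1m^{-2p/s}$. For larger $\lambda$, comparison with zero on the signal component gives
$$\frac1mf_{\mathbf z,\lambda}(Q')^2+\lambda\|a\|_{p,m}^p\le A^2.$$
Thus $|f_{\mathbf z,\lambda}(Q')|\le A\sqrt m$ and $\|a\|_{1,m}\le CAm^{2/s}$. Only $Q'$ has a component along $e''$, so for large $m$,
$$|f_{\mathbf z,\lambda}(P)|\le\sqrt{t'}\big(2|f_{\mathbf z,\lambda}(Q')|+\vartheta^2\|a\|_{1,m}\big)\le\frac{2A\sqrt m+CA}{6\sqrt m}\le\frac A2.$$
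The error is again at least $A^2/16$. □

**Proof of Corollary 1.** Statement 1 follows from Theorem 1(a), Theorem 2 with $\tau=1$, and Theorem 3(a).

Theorem 2 and Theorem 1 with $p=u$ give the minimax order $m^{-\eta_*}$. Since $\phi(\omega)\ge\phi(2/v)$, we have $\eta=\eta_*$ exactly when $\omega=1$ or $\phi(\omega)\ge\eta_0$. For $\omega=q/v$ the latter inequality rearranges to $q(1-2r/v)\ge2r+s$. This proves statement 2.

For statement 3, a fixed small $\delta$ rules out exponents above $\eta$. When $\beta<1$, Theorem 3(b) with $\delta=\frac12m^{-C}$ rules out exponents above $\beta$.

For statement 4, let $\epsilon^2=m^{-\eta_0}\tau^\zeta=t^r(\tau/m)^{2r/v}$. If $t\ge\tau/m$, then $\epsilon^2\le t^\beta$, so $\epsilon^2\le m^{-\phi(2/v)}$ by (14). Otherwise $\epsilon^2\le(\tau/m)^\beta\le\tau/m$. In both cases $\epsilon^2$ is at most the maximum in Theorem 2. Replacing $\tau$ by $\tau/2$ changes that maximum by at most a factor $2$, and $ce^{-\tau/2}>\delta$ for small $\delta$. Theorems 2 and 3(a) therefore match every term of (7), and Theorem 2 alone does so when $p\le u$. □

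## References

[1] M.Sh. Birman, M.Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[3] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[4] D.L. Donoho, I.M. Johnstone, Minimax estimation via wavelet shrinkage, Ann. Statist. 26 (1998) 879–921.

[5] Y.L. Feng, S.G. Lv, Unified approach to coefficient-based regularized regression, Comput. Math. Appl. 62 (2011) 506–515.

[6] S. Fischer, I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. 21 (2020).

[7] Z.C. Guo, L. Shi, Optimal rates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 47 (2019) 662–701.

[8] D. Janz, A. Akhavan, A.B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.

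[9] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[10] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[11] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in: Conference on Learning Theory, 2015.

[12] S. Lin, J. Zeng, J. Fang, Z. Xu, Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel, arXiv:1312.5465.

[13] S.G. Lv, D.M. Shi, Q.W. Xiao, M.S. Zhang, Sharp learning rates of coefficient-based $l^p$-regularized regression with indefinite kernels, Sci. China Math. 56 (2013) 1557–1574.

[14] E. Mammen, S. van de Geer, Locally adaptive regression splines, Ann. Statist. 25 (1997) 387–413.

[15] Y. Mao, L. Shi, Z.C. Guo, Coefficient-based regularized distribution regression, arXiv:2208.12427.

[16] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

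[17] W. Nie, C. Wang, Constructive analysis for coefficient regularization regression algorithms, J. Math. Anal. Appl. 431 (2015) 1153–1171.

[18] L. Shi, Learning theory estimates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 34 (2013) 252–265.

[19] L. Shi, Y.L. Feng, D.X. Zhou, Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

[20] L. Shi, X. Huang, Y. Feng, J.A.K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Mach. Learn. Res. 20 (161) (2019) 1–44.

[21] S. Smale, D.X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007) 153–172.

[22] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Conference on Learning Theory, 2009, pp. 79–93.

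[23] H.W. Sun, Q. Wu, Least square regression with indefinite kernels and coefficient regularization, Appl. Comput. Harmon. Anal. 30 (2011) 96–109.

[24] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[25] T. Wang, G. Song, H. Zhang, Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms, arXiv:2611.08032.

[26] Q. Wu, D.X. Zhou, Learning with sample dependent hypothesis spaces, Comput. Math. Appl. 56 (2008) 2896–2907.

[27] Q.W. Xiao, D.X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer, Taiwanese J. Math. 14 (2010) 1821–1836.
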